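# On the Intrinsic Complexity of Equalizing Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic slack variables remove $m$ inequality constraints at the price of covering the feasible set by $2^m$ sheets. We ask whether any other exact reformulation can avoid this growth. We consider compact connected feasible sets of dimension $d$ with LICQ, and all compact equality constrained sets with LICQ which project onto them. Such a lift is called regular if it keeps non-degenerate local minimizers non-degenerate. We show that every regular lift agrees locally with the quadratic slack construction. For $d\le3$ fewer than $4m$ sheets always suffice. For $d=4$ the worst case is $2^{m/2+O(1)}$. For $d\ge4$ and $m>d$ there are polytopes all of whose regular lifts have at least $2^{(1-\alpha_d)m}$ sheets, where $\alpha_d\le1/2$ and $\alpha_d\to0$ exponentially fast. Their numbers of critical points and total mod 2 Betti numbers are at least $2^{-d}$ times this bound. Without regularity, an explicit exact lift at most doubles the number of critical points and exactly doubles the total mod 2 Betti number.

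**Key words:** divisible code, Morse theory, neighborly polytope, quadratic slack, stable parallelizability

## 1. Introduction

Consider the minimization of a $C^2$-function $f$ over

$$M=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ g_j(x)\ge0,\ j\in J\},$$

with $C^2$-constraints, $J=\{1,\dots,m\}$, $m\ge1$, and $d=n-|I|\ge1$. Throughout, $M$ is compact and connected and satisfies the linear independence constraint qualification (LICQ).

Jongen and Stein [12] compared two ways of removing the inequalities. Quadratic slack variables are exact, but a critical point with $k$ active constraints is replaced by $2^{m-k}$ critical points, and the topology may grow exponentially. Logarithmic smoothing causes at most a doubling, but only approximates $M$. Both statements concern particular constructions. Here we study the cost of exactness itself.

We admit every compact set which is defined by $C^2$-equations with LICQ and projects onto $M$. We call it regular if non-degenerate local minimizers stay non-degenerate, as they do for quadratic slacks. A regular lift turns out to have a well-defined number of sheets, which determines its number of critical points. Let $\Delta_d(m)$ be the number of sheets needed in the worst case. We prove, for $m>d$,

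$$\Delta_d(m)<4m\quad(d\le3),\qquad 2^{m/2}\le\Delta_4(m)<2^{m/2+12},\qquad \Delta_d(m)\ge2^{(1-\alpha_d)m}\quad(d\ge4),$$

where $\alpha_d\le1/2$ decays exponentially in $d$. So the exponential growth found in [12] can be avoided by regular lifts up to dimension three, and in general not beyond. Without regularity it can always be avoided: we give an exact lift which is homeomorphic to the double of $M$.

Later work on quadratic slacks has concentrated on the transfer of optimality conditions [7, 10]. Levin, Kileel and Boumal [14] characterize the smooth lifts which map local minimizers, or first and second order critical points, to local minimizers or stationary points. Carbone and Fernando [5] construct Nash manifolds which fold onto a given Nash manifold with corners. We are not aware of an earlier lower bound, exponential in $m$ for fixed $d$, which holds for all regular lifts.

Several of our tools come from toric topology. For a polytope, the quadratic slack set is the real moment-angle manifold [4]. Its quotients, their tangent bundles, the use of facet colorings and the description of coverings by reflections go back to Davis and Januszkiewicz [6]. The search for small quotients is the real version of the Buchstaber problem, cf. [9]. Orientability and spin conditions for special quotients are given in [16, 11], and doubly even codes enter the related theory of Clifford modules in [8]. Our contribution is to show that no other regular lifts of a polytope with pairwise intersecting facets need be considered, and that LICQ forces them to be large.

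Section 2 fixes the terminology. Section 3 determines the local structure of regular lifts (Theorem 3.1). The lower bounds are proved in Section 4 (Theorems 4.1 and 4.2), and the upper bounds in Section 5 (Theorems 5.2 and 5.3). Section 6 contains the exact doubling (Theorem 6.2).

## 2. Basic notions

For $x\in M$ let $J_0(x)=\{j\mid g_j(x)=0\}$. We write $M^>$ for the set of $x\in M$ with $J_0(x)=\emptyset$, and $\partial M=M\setminus M^>$.

**ASSUMPTION 2.1.** *The set $M$ is non-empty, compact and connected. At each $x\in M$ the vectors $Dh_i(x)$, $i\in I$, $Dg_j(x)$, $j\in J_0(x)$, are linearly independent (LICQ).*

Let $T_xM$ be the common kernel of these vectors. As in [12], $\bar x\in M$ is a *critical point* of $f|_M$ if $Df(\bar x)$ vanishes on $T_{\bar x}M$. The multipliers $\mu_j$ of the active inequalities may have either sign. The point is *non-degenerate* if all these $\mu_j$ are non-zero and the Hessian of the Lagrange function is non-singular on $T_{\bar x}M$. The numbers of negative $\mu_j$ and of negative eigenvalues are denoted by LI and QI. Non-degenerate local minimizers are the non-degenerate critical points with $\mathrm{LI}=\mathrm{QI}=0$.

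Suppose that $J_0(\bar x)=\{1,\dots,k\}$ after renumbering. There are affine functions $\xi_{k+1},\dots,\xi_d$, vanishing at $\bar x$, such that $(g_1,\dots,g_k,\xi_{k+1},\dots,\xi_d)$ is a chart of $\{h_i=0,\ i\in I\}$ at $\bar x$. We call these *adapted coordinates*. They identify $M$ locally with $\mathbb R^k_+\times\mathbb R^{d-k}$.

**DEFINITION 2.2.** An *equalization* of $M$ is a compact set

$$N=\{(x,z)\in\mathbb R^n\times\mathbb R^r\mid\Phi(x,z)=0\},$$

where $\Phi$ is a $C^2$-map with surjective derivative at all points of $N$, such that the projection $\pi(x,z)=x$ satisfies $\pi(N)=M$. It is *regular* if, for every $f\in C^2$, all points above a non-degenerate local minimizer of $f|_M$ are non-degenerate critical points of $f\circ\pi$ on $N$.

An equalization is a compact manifold without boundary. Its normal bundle is trivial, so it is *stably parallelizable*: the sum of $TN$ and a trivial bundle is trivial.

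**LEMMA 2.3.** *For any equalization, every point above a critical point of $f|_M$ is critical for $f\circ\pi$.*

*Proof.* Let $x=\pi(y)$. The functions $h_i\circ\pi$ vanish on $N$, and $g_j\circ\pi$ is minimal at $y$ for $j\in J_0(x)$. Hence $D\pi(y)$ maps $T_yN$ into $T_xM$. □

The basic example of a regular equalization is the quadratic slack set [12, Theorem 3.8],

$$\tilde M=\{(x,z)\in M\times\mathbb R^m\mid g_j(x)=\tfrac12z_j^2,\ j\in J\}.$$

The group $\mathbb Z_2^m$ acts on it by changing the signs of the $z_j$. The defining map of $\tilde M$ is invariant, so its derivative gives an equivariant isomorphism

$$T\tilde M\oplus\mathbb R^{|I|+m}\cong\tilde M\times(\mathbb R^n\oplus\mathbb R^m).\tag{1}$$

Here the group acts trivially on $\mathbb R^{|I|+m}$ and $\mathbb R^n$, and by sign changes on the last summand.

The *weight* $|\theta|$ of $\theta\in\mathbb Z_2^m$ is its number of non-zero entries. We write $b(X)$ for the sum of the Betti numbers of $X$ with coefficients in $\mathbb Z_2$. Finally, put

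$$\varphi(q)=\#\{s\mid1\le s\le q,\ s\equiv0,1,2,4\ (\mathrm{mod}\ 8)\}.$$

Note that $\varphi(2)=2$, $\varphi(q)\ge\lfloor q/2\rfloor$ and $2^{\varphi(q)}>q$. We use two known results.

**LEMMA 2.4** (Adams [1, Theorem 7.4]). *Let $\gamma$ be the canonical line bundle over $\mathbb RP^q$. The sum of $s$ copies of $\gamma$ is stably trivial if and only if $2^{\varphi(q)}$ divides $s$.*

**LEMMA 2.5.** *Let all weights in a subspace $H\subset\mathbb Z_2^s$ be divisible by $2^e$, where $e\ge2$. Then $\dim H\le s/2$ and $\dim H\le(e+1)\lfloor s/2^e\rfloor$.*

The first bound holds because divisibility by four makes $H$ self-orthogonal. The second is Ward's bound [17], applied to the possible non-zero weights $2^e,2\cdot2^e,\dots,\lfloor s/2^e\rfloor2^e$.

## 3. The structure of regular equalizations

Regularity refers only to minimizers. Nevertheless it determines the projection locally.

**THEOREM 3.1.** *An equalization $N$ is regular if and only if $\dim N=d$ and the following holds. For every $\bar y\in N$ and adapted coordinates at $\bar x=\pi(\bar y)$, there is a $C^1$-chart $u$ of $N$, centered at $\bar y$, with*

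$$g_j\circ\pi=\tfrac12u_j^2\quad(j\le k),\qquad\xi_l\circ\pi=u_l\quad(l>k).\tag{2}$$

*Proof.* Suppose that (2) holds and that $\bar x$ is critical for $f|_M$. Taylor expansion in adapted coordinates gives

$$f\circ\pi=f(\bar x)+\tfrac12\sum_{j\le k}\mu_ju_j^2+\tfrac12B(u_{k+1},\dots,u_d)+o(|u|^2),\tag{3}$$

where the quadratic form $B$ is the restricted Hessian of the Lagrange function. Such an expansion in a $C^1$-chart determines the Hessian of $f\circ\pi$ at $\bar y$. Hence $N$ is regular.

Conversely, let $N$ be regular. Put $G_j=g_j\circ\pi$ and $\psi_l=\xi_l\circ\pi$. For $j\le k$ let $Q_j$ be the Hessian of $G_j$ at its minimizer $\bar y$, a positive semi-definite form. The function $f=\sum_{j\le k}g_j+\frac12\sum_{l>k}\xi_l^2$ has a non-degenerate local minimizer at $\bar x$. Therefore

$$Q=\sum_{j\le k}Q_j+\sum_{l>k}(D\psi_l(\bar y))^2\quad\text{is positive definite on }T_{\bar y}N.\tag{4}$$

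In particular, $\bar y$ is a strict local minimizer of $f\circ\pi$ and is isolated in its fiber.

*Step 1: the part above $M^>$.* Since $\pi$ is a $C^1$-map onto $M$, we have $\dim N\ge d$. For $k=0$, (4) says that $D\pi$ is injective. Thus $\dim N=d$, and $\pi$ is a local diffeomorphism above $M^>$.

Moreover, $\pi^{-1}(M^>)$ is dense. Otherwise some non-empty open set is mapped into $\partial M$. Choose $\bar y$ in it with the least number $k\ge1$ of active constraints. Then the active set is constant near $\bar y$, so all $Q_j$ vanish. This gives $\operatorname{rank}Q\le d-k$, contradicting (4).

*Step 2: the map $\pi:N\to M$ is open.* Let $U$ be a small open neighborhood of $\bar y$ with $\bar x\notin\pi(\partial U)$. Choose an open neighborhood $V$ of $\bar x$ in $M$ which misses $\pi(\partial U)$ and for which $V^>=V\cap M^>$ is connected. By Step 1, the set $\pi(U)\cap V^>$ is non-empty and open in $V^>$. It is also closed in $V^>$, since it equals $\pi(\bar U)\cap V^>$. Thus $V^>\subset\pi(U)$. Compactness gives $V\subset\pi(\bar U)$, and so $V\subset\pi(U)$.

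*Step 3: each $Q_j$ has rank one.* At a zero of $G_j$ we have $DG_j=0$. If $\operatorname{rank}Q_j\ge2$, the zeros of $G_j$ near $\bar y$ therefore lie in a $C^1$-manifold of dimension $d-2$. By Step 2 their image contains a neighborhood of $\bar x$ in the $(d-1)$-dimensional face $M\cap\{g_j=0\}$. This is impossible.

So (4) is a sum of $d$ semi-definite forms of rank at most one. Consequently $Q_j=\ell_j^2$, where the linear forms $\ell_j$ and $D\psi_l(\bar y)$ together form a basis. Choose $C^2$-coordinates $t$, centered at $\bar y$, with $Dt_j(\bar y)=\ell_j$ for $j\le k$ and $t_l=\psi_l$ for $l>k$. Partial derivatives will refer to $t$. We have

$$\partial_iG_j=\delta_{ij}t_j+o(|t|).\tag{5}$$

Hence $w=(\partial_1G_1,\dots,\partial_kG_k,t_{k+1},\dots,t_d)$ is a $C^1$-chart with $w=t+o(|t|)$. We work in a small cube $|w_i|<\delta$ on which $\partial_j^2G_j>0$ for $j\le k$ and $G_j>0$ for $j>k$. For $j\le k$, the zeros of $G_j$ lie in $Z_j=\{w_j=0\}$.

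*Step 4: $G_j$ vanishes on all of $Z_j$.* Let $Z_j'$ be the part of $Z_j$ where $w_i\ne0$ for all $i\le k$, $i\ne j$. It is dense in $Z_j$. Its components are given by the signs of these $w_i$.

The zeros of $G_j$ form a closed subset of $Z_j'$. We claim that this subset is also open. At such a zero $y$ only $g_j$ is active. Let $(g_j,\eta)$ be adapted coordinates at $\pi(y)$. By Step 3, applied at $y$, the Hessian of $G_j$ is a square $\ell^2$, and $\ell$ together with the components of $D(\eta\circ\pi)(y)$ is a basis. The non-zero form $Dw_j(y)$ is a row of this Hessian, so $T_yZ_j=\ker\ell$. Therefore $\eta\circ\pi$ restricts to a chart of $Z_j$ at $y$. By Step 2, it maps the zeros of $G_j$ near $y$ onto a neighborhood of the origin. These zeros thus fill a neighborhood of $y$ in $Z_j$.

It remains to find one zero in each component. Prescribe signs $\epsilon_i=\pm1$ and consider the segment

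$$w_i=\epsilon_i\rho\quad(i\le k,\ i\ne j),\qquad w_l=0\quad(l>k),\qquad|w_j|\le\rho.$$

By (5), the Jacobian determinant of $(G_1,\dots,G_k,\psi_{k+1},\dots,\psi_d)$ equals $w_1\cdots w_k+o(|w|^k)$. For small $\rho>0$ it has opposite signs at the two ends of the segment, so it vanishes at a point in between. By Step 1 some $G_i$ vanishes there, and only $i=j$ is possible. This is the required zero.

*Step 5: the chart.* Put $u_j=\operatorname{sign}(w_j)\sqrt{2G_j}$ for $j\le k$, and $u_l=\psi_l$ for $l>k$. By Step 4, $u_j$ is continuous, and it is $C^1$ off $Z_j$.

Let $y\notin Z_j$ tend to $p\in Z_j$. By the implicit function theorem there is a nearby $y'\in Z_j$ which differs from $y$ only in the coordinate $t_j$. Put $\tau=t_j(y)-t_j(y')$, which has the sign of $w_j(y)$. Since $G_j$ and $DG_j$ vanish at $y'$,

$$G_j(y)=\tfrac12\tau^2\big(\partial_j^2G_j(p)+o(1)\big),\qquad DG_j(y)=\tau\big(D\partial_jG_j(p)+o(1)\big).$$

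Thus $Du_j=DG_j/u_j$ tends to $D\partial_jG_j(p)/\sqrt{\partial_j^2G_j(p)}$. The derivative extends continuously across the $C^1$-hypersurface $Z_j$, so $u_j$ is $C^1$. Finally $Du_j(\bar y)=\ell_j$, and $u$ is a chart. □

It follows that Theorems 3.7 and 3.8 of [12] hold for every regular equalization, with $2^m$ replaced by one integer.

**COROLLARY 3.2.** *For a regular equalization there is an integer $\Delta(N)$ such that each $x\in M$ has exactly $2^{-|J_0(x)|}\Delta(N)$ preimages. A point $y\in N$ is critical for $f\circ\pi$ if and only if $\pi(y)$ is critical for $f|_M$. If $\pi(y)$ is non-degenerate, then so is $y$, with Morse index $\mathrm{LI}+\mathrm{QI}$.*

*Proof.* The fibers are finite. By compactness, the preimage of a small neighborhood of $x$ lies in the charts (2) around the points above $x$. Hence $2^{|J_0(x)|}|\pi^{-1}(x)|$ is locally constant, and so constant. By (2), the image of $D\pi(y)$ is $T_{\pi(y)}M$, which gives the second assertion. The third follows from (3). □

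We call $\Delta(N)$ the *number of sheets*, and denote by $\Delta^*(M)$ its minimum over all regular equalizations of $M$. Note that $\Delta(\tilde M)=2^m$.

## 4. A lower bound

In this section $I=\emptyset$, and $M\subset\mathbb R^d$ is a simple polytope with affine $g_j$ and facets $F_j=M\cap\{g_j=0\}$, $j\in J$. For $q\ge2$ put

$$\kappa(q,s)=\min\big\{s/2,\ (\varphi(q)+1)\lfloor s/2^{\varphi(q)}\rfloor\big\}.$$

**THEOREM 4.1.** *Let $q\ge2$ and $A\subset J$. Suppose that any $q$ or fewer of the facets $F_j$, $j\in A$, have a common point. Then every regular equalization $N$ of $M$ satisfies*

$$\Delta(N)\ge2^{|A|-\kappa(q,|A|)}\ge2^{|A|/2}.$$

*Proof. Step 1: an action on the sheets.* The set $M^>$ is convex. Hence the covering of $M^>$ consists of sections $s_a$, indexed by a set $\Omega$ with $\Delta(N)$ elements. In a chart (2), each open orthant of the variables $u_1,\dots,u_k$ belongs to one section. Thus every $s_a$ extends continuously to $M$.

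For $x$ in the relative interior of $F_j$ and $a\in\Omega$, there is exactly one $a'\ne a$ with $s_{a'}(x)=s_a(x)$. It depends locally constantly on $x$, and so does not depend on $x$. This defines an involution $\sigma_j:a\mapsto a'$ of $\Omega$. In any chart (2) in which $g_j$ is active, $\sigma_j$ changes the sign of $u_j$. Consequently $\sigma_i$ and $\sigma_j$ commute if $F_i\cap F_j\ne\emptyset$, and

$$s_a(x)=s_{a'}(x)\iff a'\in\langle\sigma_j\mid j\in J_0(x)\rangle\,a.\tag{6}$$

The $\sigma_j$, $j\in A$, therefore define an action of $\mathbb Z_2^A$ on $\Omega$. Fix $a\in\Omega$ and let $H$ be its stabilizer. Then $\Delta(N)\ge2^{|A|-\dim H}$. By Lemma 2.5 it suffices to show that $2^{\varphi(q)}$ divides $|\theta|$ for every non-zero $\theta\in H$.

*Step 2: comparison with quadratic slacks.* Let $\tilde M_A$ be the part of $\tilde M$ where $z_j\ge0$ for all $j\notin A$. Let $\epsilon(z)\in\mathbb Z_2^A$ mark the negative entries of $z$, and define

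$$\Psi:\tilde M_A\to N,\qquad\Psi(x,z)=s_{\epsilon(z)a}(x).$$

By (6), changing $\epsilon_j(z)$ at an index with $z_j=0$ does not affect the value. It follows that $\Psi$ is invariant under $H$.

Near $(\bar x,\bar z)\in\tilde M_A$, the functions $z_j$, $j\in J_0(\bar x)$, and $\xi_l$ form a chart of $\tilde M$. Take the chart (2) at $\Psi(\bar x,\bar z)$, with signs chosen so that the section $s_{\epsilon(\bar z)a}$ is the positive orthant. In these charts $\Psi$ is a restriction of the identity. As $\tilde M_A$ is the closure of its interior in $\tilde M$, we obtain a well-defined continuous and $H$-invariant isomorphism

$$D\Psi:T\tilde M|_{\tilde M_A}\to\Psi^*TN.\tag{7}$$

*Step 3: an equivariant sphere.* Let $K$ be the $q$-skeleton of the cube $[-1,1]^A$, on which $\mathbb Z_2^A$ acts by sign changes. For $S\subset A$ with $|S|\le q$ choose $p_S\in M$ lying in all $F_j$, $j\in S$. For $t\in K$ put

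$$x(t)=\sum_{|S|\le q}\ \prod_{j\in S}(1-|t_j|)\prod_{j\in A\setminus S}|t_j|\ \,p_S.$$

At most $q$ of the $|t_j|$ are less than one, so this is a convex combination. If $t_j=0$, only sets $S$ containing $j$ contribute, and $x(t)\in F_j$. Put $z_j(t)=\operatorname{sign}(t_j)\sqrt{2g_j(x(t))}$ for $j\in A$, and take the non-negative root for $j\notin A$. This defines a continuous equivariant map $K\to\tilde M_A$.

The space $K$ is $(q-1)$-connected, being the $q$-skeleton of a contractible complex. Hence there is a map $S^q\to K$ which carries the antipodal map to $\theta$. Indeed, start with $S^0$, extend from $S^{i-1}$ over the upper hemisphere of $S^i$, and define the map on the lower hemisphere by equivariance. Composition gives

$$c:S^q\to\tilde M_A,\qquad c(-p)=\theta\,c(p).$$

*Step 4: the obstruction.* The map $\Psi\circ c$ descends to $\bar c:\mathbb RP^q\to N$. Pull back (1) and (7) by $c$, and divide by the antipodal map. This gives

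$$\bar c^{\,*}TN\oplus\mathbb R^m\cong\mathbb R^{d+m-|\theta|}\oplus|\theta|\,\gamma.$$

The left-hand side is stably trivial. By Lemma 2.4, $2^{\varphi(q)}$ divides $|\theta|$. □

We call $M$ *dual neighborly* if any $\lfloor d/2\rfloor$ of its facets meet. Such simple polytopes exist for all $m>d\ge2$, for example the polars of cyclic polytopes [18].

**THEOREM 4.2.** *Let $d\ge4$, $q=\lfloor d/2\rfloor$ and $\kappa=\kappa(q,m)$. Let $M$ be dual neighborly, and let $N$ be any regular equalization of $M$.*

*(i) For every $f$, each critical point $\bar x$ of $f|_M$ gives rise to at least $2^{|J\setminus J_0(\bar x)|-\kappa}$ critical points on $N$.*

*(ii) We have $b(N)\ge2^{m-d-\kappa}$, whereas $b(M)=1$.*

*(iii) If $m<2^{\varphi(q)}$, then every component of $N$ is $C^1$-diffeomorphic to $\tilde M$ by a map which preserves $x$.*

**REMARK 4.3.** Up to the factor $2^{-\kappa}$, part (i) is the count of [12, Theorem 3.7], now as a lower bound for all regular equalizations. In the range of (iii) we have $\kappa=0$, and quadratic slacks are exactly optimal. For $d=20$, for instance, this covers all $m\le63$.

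*Proof of Theorem 4.2.* Part (i) follows from Corollary 3.2 and Theorem 4.1 with $A=J$.

For (ii), fix a vertex $v$ and put $\sigma=\prod_{j\in J_0(v)}\sigma_j$. All $\sigma_j$ commute. By (6), the rule $s_a(x)\mapsto s_{\sigma a}(x)$ therefore defines an involution of $N$. It is continuous because $N$ is a quotient of $\Omega\times M$. In the charts (2) around the points above $v$ it is $u\mapsto-u$. So it has at least $2^{-d}\Delta(N)$ isolated fixed points. By the Smith inequality [3, Chapter III], the total mod 2 Betti number of the fixed point set is at most $b(N)$. Hence $b(N)\ge2^{-d}\Delta(N)$.

In (iii), no non-zero weight is divisible by $2^{\varphi(q)}$, so $H=0$ for every $a$. By (6), $\Psi:\tilde M\to N$ is injective, and by Step 2 it is a local diffeomorphism. The set $\tilde M$ is compact. It is connected, since copies of $M$ whose signs differ in one entry share a facet. Thus $\Psi$ maps onto the component containing $s_a(M)$, and every component arises in this way. □

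## 5. A quotient approach

We return to general $M$. First we observe that stable parallelizability is the only obstruction to finding equations.

**LEMMA 5.1.** *Let $X$ be a compact stably parallelizable $C^2$-manifold of dimension $d$ without boundary, and let $p:X\to\mathbb R^n$ be a $C^2$-map with image $M$. Then there are an equalization $N$ with $r=2d+2$ and a $C^2$-diffeomorphism $X\to N$ which carries $p$ to $\pi$.*

*Proof.* Give $X$ a compatible smooth structure and embed it in $\mathbb R^{2d+1}$. Its normal bundle is stably trivial of rank $d+1$, and hence trivial [13, Lemma 3.5]. A tubular neighborhood $U$ thus carries a smooth retraction $R:U\to X$ and a submersion $\Theta:U\to\mathbb R^{d+1}$ with zero set $X$. Let $\zeta$ be a smooth function with compact support in $U$ and $\zeta=1$ near $X$. Consider the equations

$$w\,\zeta(y)=1,\qquad\zeta(y)\Theta(y)=0,\qquad x=\zeta(y)\,p(R(y)),$$

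where the products are extended by zero outside $U$. Their solutions are the points $(x,y,w)=(p(y),y,1)$ with $y\in X$. At these points the derivative is surjective. □

If $p$ has the local form (2), then $N$ is regular by Theorem 3.1.

**THEOREM 5.2.** *Under Assumption 2.1 the following bounds hold.*

*(i) If $d\le3$, then $\Delta^*(M)<4m$.*

*(ii) If $d=4$, then $\Delta^*(M)\le2^{12\lceil m/24\rceil}$.*

*(iii) For every $d$ we have $\Delta^*(M)\le2^{m-\lfloor m/2^{\varphi(d)}\rfloor}$.*

*(iv) If $J$ is colored with $c$ colors so that no two constraints of one color are active at the same point, then $\Delta^*(M)\le2^c$.*

*Proof.* Let $H\subset\mathbb Z_2^m$ be a subspace whose non-zero weights exceed $d$. At most $d$ of the $z_j$ vanish at any point of $\tilde M$, so $H$ acts freely. The quotient $X=\tilde M/H$ projects onto $M$ with the local form (2) and with $2^{m-\dim H}$ sheets. By (1), $TX$ is stably isomorphic to $L_1\oplus\dots\oplus L_m$, where $L_j$ is the line bundle associated with the character $\theta\mapsto(-1)^{\theta_j}$ of $H$. By Lemma 5.1, it suffices to make this sum stably trivial.

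(i) Put $s=\lceil\log_2m\rceil$ and choose distinct $v_1,\dots,v_m\in\mathbb Z_2^s$. Let $H$ be the kernel of $\theta\mapsto\sum_j\theta_j(1,v_j)$. Its non-zero weights are even and at least four, and $2^{m-\dim H}\le2^{s+1}<4m$. Since all weights are even, $L_1\otimes\dots\otimes L_m$ is trivial and $X$ is orientable. Orientable manifolds of dimension at most three are stably parallelizable.

(ii) The extended Golay code is a 12-dimensional subspace of $\mathbb Z_2^{24}$ with non-zero weights $8,12,16,24$, see [15]. Take the direct sum of $\lceil m/24\rceil$ copies, and let $H$ consist of its vectors supported in the first $m$ positions. Then $m-\dim H\le12\lceil m/24\rceil$.

The characteristic classes of $X$ are pulled back from the classifying space $BH$, whose mod 2 cohomology is the polynomial ring on the linear forms on $H$. The Stiefel–Whitney classes $w_1,w_2$ come from the forms $\sum_j\theta_j$ and $\sum_{i<j}\theta_i\theta_j$. These take the values $|\theta|$ and $\binom{|\theta|}2$ modulo 2, and so vanish on $H$. A linear or quadratic form over $\mathbb Z_2$ is determined by its values, so $w_1=w_2=0$.

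Hence the stable tangent bundle is trivial over the 3-skeleton. The remaining obstruction lies in $H^4(X;\mathbb Z)$, and a non-zero multiple of it is the Pontryagin class $p_1$, cf. [13, proof of Theorem 3.1]. This class is torsion because $H$ is finite. But $H^4(X;\mathbb Z)$ is torsion-free, as $X$ is closed and orientable. So the obstruction vanishes.

(iii) Let $H$ be spanned by the indicator vectors of $\lfloor m/2^{\varphi(d)}\rfloor$ disjoint blocks of size $2^{\varphi(d)}>d$. The $L_j$ coincide within each block and are trivial outside the blocks. Every line bundle over $X$ is a pullback of $\gamma$ from $\mathbb RP^d$. By Lemma 2.4, each block contributes a stably trivial bundle.

(iv) Let $P_i$ be the product of the $g_j$ of color $i$, and put

$$X=\{(x,z)\in M\times\mathbb R^c\mid P_i(x)=\tfrac12z_i^2,\ i=1,\dots,c\}.$$

Near any point of $M$, each $P_i$ is either positive or a positive function times one active $g_j$. Hence, in a neighborhood of $X$, the equations $h_i=0$ and $P_i=\frac12z_i^2$ define $X$ and satisfy LICQ. So $X$ is stably parallelizable. It has the local form (2) and $2^c$ sheets, and Lemma 5.1 applies. □

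Let $\Delta_d(m)$ be the maximum of $\Delta^*(M)$ over all $M$ of dimension $d$ with $m$ inequalities which satisfy Assumption 2.1. Theorem 5.2 and Theorem 4.1, applied to dual neighborly polytopes, give our main result.

**THEOREM 5.3.** *Let $m>d$.*

*(i) For $d\le3$ we have $\Delta_d(m)<4m$.*

*(ii) We have $2^{m/2}\le\Delta_4(m)<2^{m/2+12}$. If $24$ divides $m$, then $\Delta_4(m)=2^{m/2}$.*

*(iii) For $d\ge4$ put $e=\varphi(\lfloor d/2\rfloor)$ and $\alpha_d=\min\{1/2,\,(e+1)2^{-e}\}$. Then*

$$(1-\alpha_d)\,m\ \le\ \log_2\Delta_d(m)\ \le\ m-\lfloor m/2^{\varphi(d)}\rfloor.$$

We can also settle the example of [12, Theorem 3.10]. There, quadratic slacks lift a polygon with $p$ vertices to a surface of Euler characteristic $(4-p)2^{p-2}$.

**COROLLARY 5.4.** *For a convex polygon with $p$ vertices, $\Delta^*(M)=4$ if $p$ is even and $\Delta^*(M)=8$ if $p$ is odd. The corresponding Euler characteristics are $4-p$ and $2(4-p)$. For every simple three-dimensional polytope, $\Delta^*(M)\le16$.*

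*Proof.* The upper bounds follow from Theorem 5.2(iv) with two, three and four colors, the last by the four color theorem [2]. A regular equalization of a polygon has $\Delta/4$ points above each vertex, $\Delta/2$ arcs above each edge and $\Delta$ two-cells. Thus $4$ divides $\Delta$, and $\chi(N)=(4-p)\Delta/4$. As $N$ is orientable, $\chi(N)$ is even. For odd $p$ this forces $\Delta\ge8$. □

## 6. A doubling approach

We now give up regularity and keep exactness. Put $\beta(s)=\max\{s,0\}^3$ and $E=\{v\in\mathbb R^m\mid\sum_jv_j=0\}$. Define the $C^2$-map $\Gamma:E\times\mathbb R\to\mathbb R^m_+$ by

$$\Gamma_j(v,t)=t^2e^{v_j}+\sum_{i\in J}\beta(v_j-v_i).$$

**LEMMA 6.1.** *The map $\Gamma$ is proper. It maps each of the half-spaces $t\ge0$ and $t\le0$ bijectively onto $\mathbb R^m_+$, and $\Gamma(v,t)$ lies on the boundary exactly when $t=0$. The image of $D\Gamma(v,t)$ is*

$$\{\eta\in\mathbb R^m\mid\eta_j=0\text{ whenever }\Gamma_j(v,t)=0\}.$$

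*Proof.* A bound on $\Gamma$ bounds $\max_jv_j-\min_jv_j$, hence $v$, and then $t$. So $\Gamma$ is proper.

On each open half-space, $w_j=v_j+\ln t^2$ defines a diffeomorphism onto $\mathbb R^m$, and

$$\Gamma_j=e^{w_j}+\sum_i\beta(w_j-w_i)>0.$$

The $\Gamma_j$ are ordered in the same way as the $w_j$, including ties. Let a target $0<y_1\le\dots\le y_m$ be given, after renumbering. A preimage must satisfy $w_1\le\dots\le w_m$, so the equations become

$$e^{w_j}+\sum_{i<j}\beta(w_j-w_i)=y_j.$$

The first one determines $w_1$. If $w_1,\dots,w_{j-1}$ are known, the left-hand side increases strictly from $y_{j-1}$ to infinity as $w_j$ runs through $[w_{j-1},\infty)$. Hence there is exactly one preimage. In this ordering the Jacobian is triangular with positive diagonal.

For $t=0$ the formula for $\Gamma$ is invariant under adding a constant to all $v_j$. Moreover, $\Gamma_j=0$ exactly when $v_j$ is minimal. Normalize the minimum to be zero. The same recursion, without the exponential term and starting from $w_1=y_1=0$, gives exactly one preimage of each boundary point. The Jacobian with respect to $v\in\mathbb R^m$ is again triangular. Its rows with minimal $v_j$ vanish, and its other diagonal entries are positive. It annihilates $(1,\dots,1)$, so restriction to $E$ does not change its image. Finally, $\partial_t\Gamma(v,0)=0$. □

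Consider the set

$$\hat M=\Big\{(x,v,t)\ \Big|\ h_i(x)=0,\ i\in I,\ \ \sum_jv_j=0,\ \ g_j(x)=\Gamma_j(v,t),\ j\in J\Big\}.$$

**THEOREM 6.2.** *Under Assumption 2.1, $\hat M$ is an equalization of $M$ of dimension $d$.*

*(i) It is homeomorphic to two copies of $M$ glued along $\partial M$, and $b(\hat M)=2\,b(M)$. If $M$ is a simple polytope, then $\hat M$ is homeomorphic to $S^d$.*

*(ii) For every $f\in C^2$, the critical points of $f\circ\pi$ are exactly the points above critical points of $f|_M$. There is one above each critical point in $\partial M$, and there are two above each critical point in $M^>$.*

*(iii) A point $y\in\hat M$ is a local minimizer of $f\circ\pi$ if and only if $\pi(y)$ is a local minimizer of $f|_M$.*

**REMARK 6.3.** By Lemma 2.3, the count in (ii) is within a factor two of the least possible for any equalization. It is optimal if all critical points lie in $\partial M$.

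The bound in [12, Theorem 4.4] counts only the Karush–Kuhn–Tucker points of $f$ and $-f$. No equalization can meet that bound in general: a generic linear function on a $d$-cube has two such points, but $2^d$ critical points.

By Corollary 3.2, $\hat M$ is not regular if two constraints are active at the same point.

*Proof of Theorem 6.2.* By Lemma 6.1, $\hat M$ is compact and projects onto $M$. At $(x,v,t)\in\hat M$ the image of $D\Gamma$ consists of the vectors vanishing on $J_0(x)$. Together with LICQ at $x$, this shows that the defining equations have surjective derivative. Counting equations gives dimension $d$. The image of $D\pi$ consists of those $\xi$ with $Dh_i(x)\xi=0$, $i\in I$, for which $(Dg_j(x)\xi)_{j\in J}$ lies in the image of $D\Gamma$. This space is $T_xM$, and (ii) follows from Lemma 6.1.

The halves $t\ge0$ and $t\le0$ of $\hat M$ are compact and are mapped bijectively, hence homeomorphically, onto $M$. They meet exactly above $\partial M$. So $\hat M$ is the double of $M$ and $\pi$ is open, which proves (iii). Each half is a retract of $\hat M$, so that $b(\hat M)=b(M)+b(M,\partial M)$. Since $M$ is a compact topological manifold with boundary, Lefschetz duality gives $b(M,\partial M)=b(M)$. The double of a ball is a sphere. □

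## 7. Final remarks

The lower bounds of Section 4 rest on four requirements, and the exponential growth in $m$ disappears if any one is removed.

- *Exactness.* Logarithmic smoothing causes at most a doubling, under the non-degeneracy assumption of [12, Section 4].
- *Regularity.* This is Theorem 6.2.
- *Compactness.* For small $\varepsilon>0$, the part of $\tilde M$ where all $z_j>-\varepsilon$ has at most $2^d$ points above any $x$. It is described by the further equations $z_j+\varepsilon=e^{w_j}$.
- *Global equations with LICQ.* If any closed manifold with the local form (2) is admitted, take $\tilde M/H$ with $H$ a shortened extended BCH code whose non-zero weights exceed $d$, see [15]. This has at most $2(2m)^{\lfloor d/2\rfloor}$ sheets.

The number of slack variables, on the other hand, is not the cause. By Lemma 5.1, every regular equalization can be rewritten with $2d+2$ of them.

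For $d\ge5$ the two bounds in Theorem 5.3(iii) do not coincide, and we have not determined the exact exponential rate. Our lower bounds also do not cover lifts of dimension greater than $d$, in which non-degenerate minimizers may become manifolds of minimizers.
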